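# The Strength of Spurious Links Inferred from Corrupt Data-Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramanian, Lamperski and Salapaka located the spurious links that data corruption can add to the directed information graph of a network. They showed that these links do appear under a faithfulness assumption. We determine the size of every link and dispense with faithfulness. Suppose that each sample of a corrupt stream is faulty with probability $\varepsilon$. To each ordered pair of nodes we attach an order $d$, the least number of faulty samples needed to connect the pair. For almost every finite-alphabet network, under any mixture of packet drops, random delays and noise, the directed information per step is $\Theta(\varepsilon^{2d})$. For arbitrary finite-alphabet dynamics of bounded degree, the worst case is $\varepsilon^{d/2}$ for even $d$ and $\varepsilon^{(d+1)/2}\log(1/\varepsilon)$ for odd $d$. The upper bounds are independent of the size of the network. The earlier theorem on the location of spurious links follows from the case $d=\infty$.

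## I. Introduction

Networks in neuroscience, climate science and power engineering are often reconstructed from passive recordings. Such recordings lose packets, carry wrong time-stamps and contain noise, so the inferred graph can have links that the system lacks. A list of the possible spurious links has limited use when many sensors are imperfect. If every sensor of a connected network occasionally fails, the list can contain every pair of nodes, however rare the failures. One then needs to know how strong each link is.

### A. Related Work

Directed information recovers the generative graph from ideal data [3]. For corrupt data, Subramanian, Lamperski and Salapaka [1] defined a *perturbed graph* and proved that directed information vanishes off this graph [1, Theorem 2, Corollary 1]. Their converse [1, Theorem 3, Corollary 2] assumes faithfulness. It also requires each corrupt sensor to read a past value of its ideal stream, which excludes pure packet drops and memoryless noise. Linear networks are treated in [2]. These results concern where spurious links occur, and not their size.

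Spurious Granger causality due to additive noise is studied in [4]. Anderson, Deistler and Dufour [5] prove that small noise causes a small distortion. The closest quantitative result is that of Zhang and Gopalakrishnan [6]. They show that conditional mutual information in a classical Gibbs distribution decays exponentially with distance when the noise is below a temperature-dependent threshold. Theorem 2 below is an estimate of that kind. Its new feature is the exponent, which Theorem 3 shows to be exact for every pair of nodes.

Faithfulness is known to be typical for Bayesian networks [7], [8]. Those results let the mechanisms vary independently. They do not cover mechanisms that repeat in time, or a prescribed mechanism such as a packet drop.

Our proofs use three known ideas: the two-copy disagreement argument of van den Berg [9], the degeneracy of the filter at zero noise exploited by Han and Marcus [10] following Zuk, Kanter and Domany [11], and walk expansions of Gaussian models [12].

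### B. Our Contribution

We define the order $d(i,j)$ of a link by a shortest-path problem and prove the following.

1. For almost every time-invariant finite-alphabet network, the link has strength $\Theta(\varepsilon^{2d})$. Its rate is positive exactly when $d<\infty$, apart from finitely many values of $\varepsilon$. This is the main result (Theorem 3).
2. A single inequality holds for all dynamics, alphabets and corruption mechanisms (Theorem 1). It contains the conditional independence statement of [1] and gives the sharp worst-case exponents.
3. The upper bound $O(\varepsilon^{2d})$ holds for every network with positive transition probabilities, with explicit local constants (Theorem 2).
4. The exponent $2d$ also governs Gaussian networks with additive noise of variance $\varepsilon$ (Theorem 4).

### C. Paper Organization

Sections II and III describe the network and its corruption. Section IV contains the results, Section V gives examples, and Section VI concludes. Theorems 3 and 4 are proved in the appendices.

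## II. Preliminaries

### A. Notations

We write $x^{(t)}=(x[0],\dots,x[t])$. Total variation distance is denoted by $\mathrm{TV}$, and logarithms are natural. "Almost every" refers to Lebesgue measure on the parameter set.

### B. Graph Theory Background

In a directed acyclic graph, the *family* of a vertex consists of the vertex and its parents. We use the following case of the moralization criterion [13].

**Separation rule.** *Consider finitely many variables generated by acyclic equations with independent noises. Let $U$ and $R$ be disjoint sets of variables. If every family that meets $U$ lies in $U\cup R$, then $U$ is independent of the remaining variables given $R$.*

### C. Generative Model

Let $V$ be a set of $N$ nodes. A *site* is a pair $v=(k,s)$ with $k\in V$ and time $s\ge0$, and $y_v=y_k[s]$. The ideal streams take values in standard Borel spaces and obey
$$y_v=f_v\big(y_{\mathrm{pa}(v)},e_v\big).\tag{1}$$
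Here $\mathrm{pa}(v)$ is a set of strictly earlier sites, and the noises $e_v$ are independent. Put $\mathrm{fam}(v)=\{v\}\cup\mathrm{pa}(v)$. The *generative graph* $G=(V,A)$ has an edge $l\to k$, for $l\ne k$, when a site of $l$ is a parent of a site of $k$.

## III. Uncertainty Description

### A. General Perturbation Models

Let $Z\subseteq V$ be the set of corrupt nodes. Each site $v=(k,s)$ has an unobserved fault indicator $b_v\sim\mathrm{Bernoulli}(\varepsilon_v)$. Its measurement is
$$w_v=\begin{cases}y_v,&b_v=0,\\ g_v\big(y_v,y_{\mathrm{rd}(v)},w_k^{(s-1)},\zeta_v\big),&b_v=1.\end{cases}\tag{2}$$
The set $\mathrm{rd}(v)$ consists of earlier sites of node $k$, and we say that $v$ *reads* them. For $k\notin Z$ we take $\varepsilon_v=0$ and $\mathrm{rd}(v)=\emptyset$. All the variables $e_v,b_v,\zeta_v$ are independent. The corruption model of [1] is the case $\varepsilon_v=1$ on $Z$.

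The model is *time-invariant* if its mechanisms do not depend on time, it starts from a fixed history at negative times, $\varepsilon_v=\varepsilon$ on $Z$, and
$$\mathrm{pa}(k,s)=\{(l,s-\ell):l\in V,\ \ell\in L_{kl}\},\qquad \mathrm{rd}(k,s)=\{(k,s-\ell):\ell\in\Lambda_k\}$$
for lag sets $L_{kl},\Lambda_k\subseteq\{1,\dots,L\}$.

**Definition 1 (Elementary corruption).** A time-invariant corruption is *elementary* if every fault at $(k,s)$ independently draws one of the following *types*.

- *Packet drop*, with probability $\pi_k(\mathrm{drop})\ge0$. The output is $w_k[s-1]$.
- *Noise*, with probability $\pi_k(\mathrm{noise})\ge0$. The output has law $\nu_k(\cdot\mid y_k[s])$.
- *Delay $\ell$*, with probability $\pi_k(\ell)>0$ for each $\ell\in\Lambda_k$. The output is $y_k[s-\ell]$.

The set $\Lambda_k$ may be empty. We exclude only the trivial case in which $\pi_k(\mathrm{noise})=1$ and $\nu_k$ is the identity.

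### B. The Fault Graph

Fix nodes $i\ne j$ and a time $t$. Let $o=(j,t)$, and let $\Omega$ consist of $o$ and all sites before time $t$.

**Definition 2 (Fault graph).** The undirected graph $H_t$ has vertex set $\Omega$. Two sites are joined by a *dynamic edge* if both lie in $\mathrm{fam}(c)$ for some $c\in\Omega$. They are joined by a *sensor edge* if one reads the other. An edge can be of both kinds.

**Definition 3 (Route and order).** A *route* is a path $\gamma=(v_0,v_1,\dots,v_m,o)$ in $H_t$, with $m\ge0$, such that $v_0$ belongs to node $i$ and $v_1,\dots,v_m$ belong to nodes of $Z\setminus\{i\}$. Its *charge* is
$$[\gamma]=\begin{cases}\{v_1,\dots,v_m\},&v_m\in\mathrm{pa}(o),\\ \{v_1,\dots,v_m,o\},&\text{otherwise}.\end{cases}$$
Its *cost* $|\gamma|$ is the size of $[\gamma]$. The *order* $d_t$ is the least cost of a route, and $d_t=\infty$ if there is no route.

If $H_t$ has degree at most $\Delta\ge2$, counting paths from $o$ gives
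$$\#\{\gamma:|\gamma|=n\}\le\Delta^{n+1}.\tag{3}$$

For a time-invariant model, shift $o$ to time $0$ and extend the past indefinitely. This gives a graph $H$ and an order $d=d(i,j)$, with $d_t\ge d$ for all $t$. A route of cost $n$ reaches back at most $(n+1)L$ time steps, so a finite order can be found by a shortest-path search. Note that $d(i,j)=0$ exactly when $i\to j\in A$.

## IV. Structure Identification

### A. Directed Information and the Perturbed Graph

Put
$$X=w_i^{(t-1)},\qquad R=\big(w_k^{(t-1)}\big)_{k\ne i},\qquad I_t=I(w_o;X\mid R).$$
The conditional directed information from $i$ to $j$ over a horizon $T$ is $\sum_{t\le T}I_t$. Bounds on $I_t$ for all large $t$ therefore bound its rate.

**Definition 4 (Perturbed graph [1]).** We have $i\to j\in A_Z$ if $G$ contains a trail from $i$ to $j$, possibly revisiting nodes, with these properties:

- (P1) if $j\notin Z$, the last edge points into $j$;
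- (P2) every collider outside $Z$ is followed by a node of $Z$;
- (P3) every interior non-collider is in $Z$.

**Proposition 1.** *If a route exists, then $i\to j\in A_Z$. Conversely, suppose that the model is time-invariant and $L_{kk}\cup\Lambda_k\neq\emptyset$ for all $k\in Z$. Then $i\to j\in A_Z$ implies $d(i,j)<\infty$.*

*Proof.* Project a route onto $V$ and merge consecutive equal nodes. Each remaining step is either an edge of $G$ or a step between two parents of a common child. In the second case, insert that child as a collider. The interior nodes that were not inserted are in $Z$, which gives (P3). Since $o$ is not a parent of any site of $\Omega$, each inserted collider is followed by a node of $Z$, which gives (P2). If $j\notin Z$, then $v_m$ is a parent of $o$ on another node, which gives (P1).

Conversely, delete from a trail its interior nodes outside $Z$. These are colliders, so no two are consecutive. Consecutive remaining nodes $l,k$ are therefore adjacent or have a common child. If $l\neq k$, every site $(k,s)$ with $s<-L$ has a neighbor on node $l$.

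Now walk from $o$ along the reversed trail. If $j\notin Z$, (P1) lets the first step go to a parent of $o$. At each node of $Z$, use a lag in $L_{kk}\cup\Lambda_k$ to descend below time $-L$, and then cross to the next node. Stop on reaching node $i$ and erase loops. The result is a route. ∎

The lag condition in Proposition 1 follows from Assumption 1 of [1].

### B. Upper Bounds on Spurious Links

Let $F=\{v\in\Omega:b_v=1\}$. Let $(X',F',w_o')$ be a conditionally independent copy of $(X,F,w_o)$ given $R$. The next lemma says that the two copies predict $w_o$ differently only to the extent that their faults together cover a route.

**Lemma 1.** *Almost surely,*
$$\mathrm{TV}\big(P_{w_o\mid X,R},P_{w_o'\mid X',R}\big)\le\sum_\gamma\sum_{S\subseteq[\gamma]}P(S\subseteq F\mid X,R)\,P([\gamma]\setminus S\subseteq F'\mid X',R).\tag{4}$$

*Proof.* Let $B$ be $F\cup F'$ with the sites of node $i$ removed. Let $\mathcal C$ be the union of those components of the subgraph induced by $B$ that meet $\mathrm{fam}(o)$. For a possible value $C$ of $\mathcal C$, put
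$$\partial C=\big(\mathrm{fam}(o)\cup\{\text{neighbors of }C\}\big)\setminus C.$$
Then $\mathcal C=C$ exactly when $C\subseteq B$ and $B\cap\partial C=\emptyset$. Call $C$ *closed* if $\partial C$ has no site of node $i$.

*Clusters that are not closed.* Suppose that $\partial\mathcal C$ contains a site $v_0$ of node $i$. Either $v_0\in\mathrm{pa}(o)$, or a path through $B$ leads from $v_0$ to $\mathrm{fam}(o)$. Stop at the first site of $\mathrm{fam}(o)$, and append $o$ if necessary. This gives a route with $[\gamma]\subseteq F\cup F'$. Hence the right side of (4) bounds the probability, given $(X,X',R)$, that $\mathcal C$ is not closed.

*Closed clusters.* Fix a closed $C$, and condition one copy on the event $E=\{F\cap\partial C=\emptyset\}$. We may assume $P(E)>0$. The conditioned model is (1)–(2) with $\varepsilon_v=0$ on $\partial C$. For $v\in\partial C$, regard $y_v=w_v$ as a single variable. It belongs to $R$ unless $v=o$. Put
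$$U=\{y_v,b_v:v\in C\}\cup\{y_o,w_o\}.$$

An equation (1) that involves $U$ involves only sites of $C\cup\partial C$, so its variables lie in $U\cup R$. Next consider equation (2) at a site $c\notin\partial C$, and suppose that it involves $U$. Then $c\in C$, or $c=o$, or $c$ reads a site of $C$. In every case $c\in C$. Thus $\mathrm{rd}(c)\subseteq C\cup\partial C$, and the earlier measurements of the node of $c$ belong to $R$. Again all the variables lie in $U\cup R$.

By the separation rule, $(F\cap C,w_o)$ is independent of $X$ given $E$ and $R$. Let $Q$ be its law given $E$ and $R$, and let $E'$ be the event $E$ for the second copy. For measurable $D$,
$$P(w_o\in D,\ \mathcal C=C\mid X,X',R)=P(E\mid X,R)\,P(E'\mid X',R)\,(Q\otimes Q)\big(w_o\in D,\ C\subseteq F\cup F'\big).$$
The last factor is unchanged when $w_o$ is replaced by $w_o'$. Closed clusters therefore contribute nothing to the difference between the two laws in (4). ∎

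Define
$$\tau=\mathbb E\big[\mathrm{TV}(P_{w_o\mid X,R},P_{w_o\mid R})\mid R\big].$$
It vanishes almost surely exactly when $w_o$ and $X$ are independent given $R$.

**Theorem 1.** *For every model (1)–(2),*
$$\mathbb E\sqrt\tau\ \le\ \sum_\gamma\prod_{v\in[\gamma]}2\sqrt{\varepsilon_v}.\tag{5}$$
*Suppose also that $w_o$ takes at most $a$ values, $H_t$ has degree at most $\Delta$, all $\varepsilon_v\le\varepsilon$, and $\bar\varepsilon:=4\Delta^2\varepsilon\le1/4$. With $\varphi(p)=p\log(ea/p)$,*
$$I_t\le2\Delta(2+\log a)\,\bar\varepsilon^{\,d_t/2},\qquad I_t\le\varphi\big(\min\{1,\,3\Delta\bar\varepsilon^{\,\lceil d_t/2\rceil}\}\big).\tag{6}$$

*Proof.* Averaging (4) over $X$ and $X'$, and using convexity, gives
$$\tau\le\sum_\gamma\sum_{S\subseteq[\gamma]}P(S\subseteq F\mid R)\,P([\gamma]\setminus S\subseteq F\mid R).\tag{7}$$
By Cauchy–Schwarz, the square root of each term has expectation at most $\prod_{v\in[\gamma]}\sqrt{\varepsilon_v}$. Subadditivity of the square root gives (5).

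In each term of (7), one of the two sets has at least $\lceil|\gamma|/2\rceil$ elements. Bounding the other factor by $1$ and using (3),
$$\mathbb E\tau\le\sum_{n\ge d_t}\Delta^{n+1}2^n\varepsilon^{\lceil n/2\rceil}\le3\Delta\bar\varepsilon^{\,\lceil d_t/2\rceil}.$$
Likewise, (3) and (5) give $\mathbb E\sqrt\tau\le2\Delta\bar\varepsilon^{\,d_t/2}$.

Given $R$, maximal coupling produces a variable $\tilde w$ that is independent of $X$ and differs from $w_o$ with probability $\tau$. Fano's inequality then gives
$$I_t\le H(w_o\mid\tilde w,R)\le\mathbb E\varphi(\tau).$$
On $[0,1]$, the function $\varphi$ is increasing, concave, and at most $(2+\log a)\sqrt p$. Both bounds in (6) follow. ∎

If $i\to j\notin A_Z$, the sum in (5) is empty by Proposition 1. Hence $I_t=0$, for arbitrary alphabets, memory and fault probabilities. This recovers the result of [1]. Example 2 shows that the dependence on $\varepsilon$ in (6) is optimal.

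Positivity of the dynamics makes the exponent four times as large.

**Theorem 2.** *Suppose that $y_v$ and $w_v$ take values in a common finite alphabet, and that every symbol has probability at least $\delta>0$ under (1), whatever the values of the parents. Let $H_t$ have degree at most $\Delta$, and put $K=11\Delta\delta^{-\Delta-2}$. If all $\varepsilon_v\le\varepsilon\le1/(2K)$, then*
$$I_t\le16\Delta^2\delta^{-1}(K\varepsilon)^{2d_t}.$$

*Proof.* Put $x=2\varepsilon\delta^{-\Delta-2}$, so that $2e\Delta x\le K\varepsilon\le1/2$. We claim that for every value of $(X,R)$,
$$P(S\subseteq F\mid X,R)\le(ex)^{|S|}.\tag{8}$$
The indicator $b_o$ is independent of the past and $\varepsilon\le ex$. So in proving (8) we may restrict all sets to times before $t$.

Fix a set $J$. Consider a configuration of ideal values and faults in which $J\subseteq F$ and no site of $F\setminus J$ reads a site of $J$. Repair it by setting $b_v=0$ and $y_v=w_v$ on $J$. The repair has the following effects on the joint probability.

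- It changes at most $(\Delta+1)|J|$ transition factors, each by a ratio of at most $1/\delta$.
- At each site of $J$, the ratio of the old sensor factor to the new one is at most $2\varepsilon$.
- The other sensor factors do not change.

Each alphabet has at most $1/\delta$ symbols, so a repaired configuration has at most $\delta^{-|J|}$ preimages. The configurations considered therefore have total conditional probability at most $x^{|J|}$.

If $S\subseteq F$, we obtain such a set $J$ from $S$ by repeatedly adding faulty sites that read a site already included. This set is a disjoint union of trees rooted at the sites of $S$, in which each vertex has at most $\Delta$ possible children. The sum of $x^{\text{size}}$ over the trees with a given root is at most $ex$. This follows by induction on the height, because $x(1+ex)^\Delta\le ex$. Summing over $J$ proves (8).

By (3), (4) and (8),
$$\mathrm{TV}(P_{w_o\mid X,R},P_{w_o\mid R})\le\sum_{n\ge d_t}\Delta^{n+1}(2ex)^n\le2\Delta(K\varepsilon)^{d_t}.$$
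Every symbol has probability at least $\delta/2$ under $P_{w_o\mid R}$. Relative entropy is at most the $\chi^2$ divergence, which is here at most $4\,\mathrm{TV}^2/\delta$. Averaging over $(X,R)$ completes the proof. ∎

### C. Main Result: The Exact Strength of Every Link

**Assumption 1.** The model is time-invariant. For each node $k$, the streams $y_k$ and $w_k$ share a finite alphabet with at least two symbols. A faulty output depends on earlier measurements only through a prescribed subset of the last $L$.

Fix the alphabets and lag sets. Let $\Theta$ be the set of strictly positive transition tables $\theta$ for (1). Let $\mathcal Q$ be the set of conditional probability tables $q$ for the faulty outputs in (2).

**Theorem 3.** *Let Assumption 1 hold, and let $d=d(i,j)$. If $d=\infty$, then $I_t=0$ for all $t$ and all parameters. If $d<\infty$, the following statements hold.*

*(a) For every elementary $q$, and also for almost every $q\in\mathcal Q$, almost every $\theta\in\Theta$ admits constants $c,C,\varepsilon_0>0$ such that*
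$$c\,\varepsilon^{2d}\le I_t\le C\,\varepsilon^{2d}\qquad\text{for all }0<\varepsilon\le\varepsilon_0\text{ and }t\ge(d+2)L.$$

*(b) For the same pairs $(\theta,q)$, we have $\liminf_tI_t>0$ for all but finitely many $\varepsilon\in(0,1)$.*

*(c) For every fixed $\varepsilon\in(0,1]$, we have $\liminf_tI_t>0$ for almost every $(\theta,q)\in\Theta\times\mathcal Q$.*

*Proof.* See Appendix A. ∎

The difficulty lies in the lower bound. A pair can have many cheapest routes. They share parameters because the model is time-invariant, and their contributions can have opposite signs. The proof exhibits a family of networks for which the leading contributions all have the same sign.

Take $\varepsilon=1$ in (c), and assume the lag condition of Proposition 1. Then the inferred graph is the perturbed graph for almost every model. This gives the converse in [1] without faithfulness, and with a positive rate in place of positivity at some time. Part (a) also ranks the links.

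**Corollary 1.** *For $q$ as in Theorem 3(a), almost every $\theta$, every integer $n\geq0$, all sufficiently small $\varepsilon>0$ and all large $t$,*
$$\{(i,j):I_t>\varepsilon^{2n+1}\}=\{(i,j):d(i,j)\le n\}.$$
*For $n=0$, this is the edge set of $G$.*

*Proof.* Apply Theorem 3 to each of the finitely many pairs. ∎

The same order controls small additive noise that is present in every sample.

**Theorem 4.** *Let $y$ be a stable vector autoregression with lag sets $L_{kl}$, zero initial history, and independent Gaussian innovations of fixed positive variances. Add independent $N(0,\varepsilon)$ noise to every sample of the nodes in $Z$. Compute $d=d(i,j)$ with all $\Lambda_k=\emptyset$, and suppose $d<\infty$. Then $I_t=O(\varepsilon^{2d})$ as $\varepsilon\to0$, uniformly in $t$. For almost every stable choice of coefficients, $I_t=\Theta(\varepsilon^{2d})$ uniformly in $t\ge(d+1)L$.*

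*Proof.* See Appendix B. ∎

## V. Examples

**Example 1 (The six-node structure of [1]).** Take the edges $1\to2$, $2\to3$, $2\to5$, $4\to5$ and $5\to6$, all with lag one, and no self-lags. Let $Z=\{2,5\}$, and let a fault be a delay of two steps. The perturbed graph has fifteen spurious links. For almost every choice of transition tables, their strengths are as follows.

| Order | Strength | Spurious links |
|---|---|---|
| 1 | $\varepsilon^2$ | $1\to3,\ 1\to5,\ 2\to6,\ 4\to6$ |
| 2 | $\varepsilon^4$ | $1\to6,\ 3\to2,\ 3\to5,\ 3\to6,\ 4\to2,\ 4\to3,\ 5\to2,\ 5\to3,\ 6\to5$ |
| 3 | $\varepsilon^6$ | $6\to3$ |
| 4 | $\varepsilon^8$ | $6\to2$ |

The links $3\to6$ and $6\to3$ arise from the same trail of $G$, yet they have different orders. The reason is that a route must stay in the past. A cheapest route for $6\to3$ is
$$(6,-1),\ (5,-2),\ (2,-3),\ (2,-1),\ (3,0),$$
and it needs two faults at node $2$.

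**Example 2 (Theorem 1 is sharp).** Let $y_0$ consist of independent fair bits, and let $y_k[s]=y_{k-1}[s-1]$ for $1\le k\le d+1$. Take $i=0$, $j=d+1$ and $Z=\{1,\dots,d\}$, and let a fault flip the bit. Then $\Delta=2$ and the order is $d$. For $t>d$, the quantity $I_t$ is the entropy of a fair bit given $d$ independent noisy copies.

For even $d$, the copies tie with probability at least $(\varepsilon(1-\varepsilon))^{d/2}$, and the posterior entropy is then $\log2$. For odd $d$, the majority wins by one vote with probability at least $(\varepsilon(1-\varepsilon))^{(d-1)/2}$, and the posterior entropy is then at least $\varepsilon\log(1/\varepsilon)$. These lower bounds match the first and second bounds of (6), respectively.

**Example 3 (Packet drops).** Take $i\leftarrow k\to j$ with lags one and no self-lags, and let $k$ suffer packet drops. Then $i\to j\in A_Z$. However, the sites $o$ and $(k,-1)$ form a component of $H$, so $d(i,j)=\infty$ and the link never appears.

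**Example 4 (Exceptional fault rates occur).** Take binary streams with $i\to c\leftarrow k$ at lag one and $k\to j$ at lag two. Let faults flip the bits at $Z=\{c,k\}$. Then $d(i,j)=1$. At $\varepsilon=1/2$, the streams $w_c$ and $w_k$ are pure noise, so $I_t=0$ for every $\theta$. The exceptional set in Theorem 3(b) therefore cannot be removed.

## VI. Conclusion

The least number of faulty samples needed to connect two nodes determines the strength of the link inferred between them. For almost every finite-alphabet network, the exponent is twice this number. Deterministic dynamics can lower it to half this number, and no further.

### Future Work

The lower bound in Theorem 3 requires finite memory, and its constant depends on the whole network. A local lower bound, and an extension to fading memory, remain open here.

## Appendix A: Proof of Theorem 3

The case $d=\infty$ follows from Theorem 1, and the upper bound follows from Theorem 2. Assume $d<\infty$. Put $o$ at time $0$, and let $M=(d+1)L$. Every route of cost $d$ lies in the time interval $[-M,0]$.

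Name two symbols of each alphabet $0$ and $1$. If the corruption at node $k$ is elementary and consists only of noise, choose them so that $\nu_k(0\mid1)>0$.

### Step 1: A distinguished route

Among the routes of cost $d$, choose $\gamma^*$ to minimize the sum of the times of its interior sites. Let $\sigma$ be its initial site.

No interior site of $\gamma^*$ reads both of its neighbors on the route. Indeed, suppose that $(k,s)$ reads its neighbors $(k,s-\ell)$ and $(k,s-\ell')$. Both of them read $(k,s-\ell-\ell')$, so this site can replace $(k,s)$. If the replacement repeats a site, erasing the loop lowers the cost. Otherwise it lowers the sum of the times. Both outcomes are impossible.

### Step 2: Reduction to two measurement words

For $n\ge M+L$ and $x\in\{0,1\}$, let $\mathbf w^x$ be the array of measurements on $[-n,-1]$ that equals $x$ at $\sigma$ and $0$ elsewhere. Precede both arrays by the same arbitrary history.

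Call the last $L$ values of $y$ the *state*. Let $\mu$ be the law of the state just before time $-M$, given the measurements before that time. It does not depend on $x$. The difference
$$\Phi(\mu)=P(w_o=1\mid\text{history},\mathbf w^1)-P(w_o=1\mid\text{history},\mathbf w^0)$$
depends on the history only through $\mu$. The filtering formulas define it as a smooth function of an arbitrary state law $\mu$.

If $\varepsilon<1$, each one-step vector of measurements has conditional probability at least $\rho=(\delta(1-\varepsilon))^N$, where $\delta$ is the least entry of $\theta$. If $q$ is strictly positive, such a bound $\rho>0$ also exists at $\varepsilon=1$. The two words give the same value of $R$. Apply Pinsker's inequality to each, use $2(p-r)^2+2(p'-r)^2\ge(p-p')^2$, and sum over histories. For $t\ge n$ this gives
$$I_t\ge\rho^n\inf_\mu\Phi(\mu)^2,\tag{9}$$
where $\mu$ ranges over the laws that can occur.

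The interval $[-M,-1]$ consists of $d+1$ blocks of length $L$. Across a block, the state law is updated by
$$\mu\mapsto\mu T_\varepsilon/(\mu T_\varepsilon\mathbf 1),$$
where the nonnegative matrix $T_\varepsilon$ is polynomial in $\varepsilon$. At $\varepsilon=0$ the block reveals the new state. So $T_0$ has a single nonzero column, which is strictly positive, and the update is constant in $\mu$. By smoothness, its Lipschitz constant is $O(\varepsilon)$. Hence
$$\Phi(\mu)=\Phi(\mu_0)+O(\varepsilon^{d+1})\quad\text{uniformly in }\mu,\tag{10}$$
where $\mu_0$ is the point mass at the zero state.

### Step 3: The leading coefficient

The quantity $\Phi(\mu_0)$ refers to a finite model started at time $-M$ from the zero history. Give each of its corrupt sites a separate fault probability $\varepsilon_v$. Then $\Phi(\mu_0)$ is rational in these variables and analytic at the origin.

By Lemma 1, it vanishes whenever $\{v:\varepsilon_v>0\}$ contains the charge of no route. So the variables of every monomial in its Taylor series include a charge. There are therefore no monomials of degree below $d$, and those of degree $d$ have the form $\prod_{v\in[\gamma]}\varepsilon_v$ with $|\gamma|=d$. Denote their coefficients by $\kappa_{[\gamma]}$. Setting all $\varepsilon_v=\varepsilon$ gives
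$$\Phi(\mu_0)=\kappa(\theta,q)\,\varepsilon^d+O(\varepsilon^{d+1}),\qquad\kappa=\sum\kappa_{[\gamma]},\tag{11}$$
where the sum is over the distinct charges of size $d$.

The function $\kappa$ is rational in $(\theta,q)$. Its denominator can be taken to be a product of transition probabilities of the symbols $0$ and $1$. The argument of this step therefore remains valid when the other symbols have probability zero.

If $\kappa\ne0$, then (9)–(11) with $n=M+L$ give the lower bound in (a). It remains to show that $\kappa$ does not vanish identically.

### Step 4: The cheapest routes do not cancel

Fix an elementary $q$. For small $\lambda>0$, define $\theta_\lambda$ as follows. A site equals $1$ with probability $(1+\lambda)/2$ if one of its parents equals $1$, and with probability $1/2$ if none does. Otherwise it equals $0$. If $d=0$, then $\kappa(\theta_\lambda,q)=\lambda/2$. Assume from now on that $d\ge1$.

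Represent each charge of size $d$ by one route $\gamma=(v_0,\dots,v_m,o)$, using $\gamma^*$ for its own charge. To compute $\kappa_{[\gamma]}$, allow faults only on $[\gamma]$. Minimality of the cost has three consequences.

- In the list $\sigma,v_1,\dots,v_m$, only consecutive sites can be adjacent.
- None of $\sigma,v_1,\dots,v_{m-1}$ is a parent of $o$.
- If $o\in[\gamma]$, then $v_m$ is the only site of the list that $o$ reads.

Write $y_r=y_{v_r}$ for $r\geq1$, and $y_0=x$. Given the past ideal values and measurements, the probability that $w_o=1$ depends only on $y_m$. Changing $y_m$ from $0$ to $1$ raises it by $\lambda/2$ if $o\notin[\gamma]$. If $o\in[\gamma]$, it raises it by $\varepsilon_o\pi_j(\ell)$, where $\ell$ is the lag from $v_m$ to $o$. Put $h=\lambda/2$ in the first case and $h=\pi_j(\ell)$ in the second.

*The posterior is a chain.* Give $v_r$ the label $z_r=\varnothing$ if it has no fault, in which case $y_r=0$. Otherwise let $z_r=(y_r,\omega_r)$, where $\omega_r$ is the type of the fault. Put $z_0=x$, and identify $x=0$ with $\varnothing$.

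A family contains at most two sites of the list, and two such sites are consecutive. Up to a factor depending only on $x$, the product of the transition probabilities before time $0$ is therefore
$$\prod_{r=1}^m\beta_r^{y_r}(1+u_r)^{y_{r-1}y_r},\qquad\beta_r=1+O(\lambda).$$
A family containing the $r$th consecutive pair contributes $(1+\lambda)/(1-\lambda)$ to $1+u_r$ if one of the two sites is the child. It contributes $1/(1-\lambda)$ if both are parents, since the child then equals $0$. Thus $u_r=0$ if the pair shares no family. Otherwise $u_r$ is a positive multiple of $\lambda$, plus $O(\lambda^2)$.

Say that an edge of the list is *used* if the type at one endpoint is the delay that outputs the other endpoint. Every $v_r$ with $r\ge1$ has measurement $0$, so a used edge forces its earlier endpoint to have ideal value $0$. All other delays, and all drops, output $0$ automatically.

Let $\psi_r(z_{r-1},z_r)$ be $(1+u_r)^{y_{r-1}y_r}$, multiplied by the indicator of this constraint if the $r$th edge is used. Then $\psi_r=1$ whenever either argument is $\varnothing$. The posterior law of the labels is proportional to $\prod_ra_r(z_r)\psi_r(z_{r-1},z_r)$, where
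$$a_r(\varnothing)=1,\qquad a_r(z)=\frac{\varepsilon_{v_r}}{1-\varepsilon_{v_r}}\,c_r(z)\quad(z\ne\varnothing).$$
If $v_r$ belongs to node $k$, then $c_r(y,\omega)=\beta_r^y\pi_k(\omega)$, with the extra factor $\nu_k(0\mid y)$ when $\omega$ is noise.

*The coefficient of one route.* Let $\alpha_r^x$ be the law of $z_r$ in the chain cut off after position $r$, and let $\alpha_0^x$ be the point mass at $x$. For $z\ne\varnothing$,
$$\alpha_r^x(z)=\frac{a_r(z)s_r^x(z)}{1+\sum_{z'\ne\varnothing}a_r(z')s_r^x(z')},\qquad s_r^x(z)=1+\sum_{z'\ne\varnothing}\alpha_{r-1}^x(z')\big(\psi_r(z',z)-1\big).$$
By induction, $\alpha_r^1-\alpha_r^0$ has no terms of degree below $r$ in the fault probabilities. Up to terms of degree above $r$,
$$(\alpha_r^1-\alpha_r^0)(z)=\varepsilon_{v_r}c_r(z)\sum_{z'\ne\varnothing}(\alpha_{r-1}^1-\alpha_{r-1}^0)(z')\big(\psi_r(z',z)-1\big).$$
Since $\alpha_m^x$ is the posterior law of $z_m$, we obtain, with $z_0=1$,
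$$\kappa_{[\gamma]}=h\sum_{\substack{z_1,\dots,z_m\ne\varnothing\\ y_m=1}}\ \prod_{r=1}^mc_r(z_r)\big(\psi_r(z_{r-1},z_r)-1\big).\tag{12}$$

*Signs.* Suppose that $y_r=0$ for some $1\le r<m$. An edge at $v_r$ can then have $\psi\ne1$ only if it is used by the type of $v_r$ itself. A type uses at most one edge, so the term vanishes. Every nonzero term of (12) thus has $y_1=\dots=y_m=1$. In such a term, a used edge contributes $-1$ and an unused edge contributes $u_r$.

Consider a nonzero term with $p$ used edges. Its sign is $(-1)^p$, and its order of vanishing in $\lambda$ is as follows.

- If $o\notin[\gamma]$, then $m=d$ and $h=\lambda/2$. The order is $d+1-p$.
- If $o\in[\gamma]$, then $m=d-1$ and $h$ is a positive constant. The order is $d-1-p$.

In both cases, a term of order $\lambda^n$ has sign $(-1)^{d+1-n}$. This rule does not depend on the route. The terms of least order in $\kappa$ therefore cannot cancel.

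*A nonzero term exists.* On $\gamma^*$, set every $y_r=1$. Give each interior site that reads a neighbor on the route the delay that outputs that neighbor. By Step 1, there is at most one such neighbor. Give each other interior site any type with $c_r>0$, which is possible by the choice of symbols. Every sensor edge of the list is now used. Every other edge of the list lies in the family of a site before time $0$, so it has $u_r>0$. The resulting term is nonzero.

Hence $\kappa(\theta_\lambda,q)\ne0$ for small $\lambda>0$. The point $\theta_\lambda$ lies in the closure of $\Theta$, so the numerator of $\kappa(\cdot,q)$ is a nonzero polynomial. It follows that $\kappa\ne0$ for almost every $\theta$.

The set $\mathcal Q$ contains an elementary corruption, namely a mixture of uniform noise and all permitted delays. So $\kappa$ is also nonzero almost everywhere on $\Theta\times\mathcal Q$. Fubini's theorem completes the proof of (a).

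### Step 5: Fault rates that are not small

Suppose that $q$ is elementary and $0<\varepsilon<1$, or that $q$ is strictly positive and $0<\varepsilon\le1$. The second case covers almost every $q$. Let $T(s,s')$ be the probability of moving in one step from state $s$ to state $s'$ while measuring only zeros, given that the previous $L$ measurements were zero.

For every $s$ we have $T^L(s,0)>0$. Moreover, $T^L(s,s')>0$ implies $T^L(0,s')>0$. This is immediate for positive $q$. For elementary $q$, it holds because replacing older symbols by $0$ cannot lower the probability that a sensor outputs $0$.

The columns of $T^{2L}$ indexed by $\{s':T^L(0,s')>0\}$ are therefore strictly positive, and its other columns vanish. This index set does not depend on $\theta$ or $\varepsilon$, and it is the same for all positive $q$. By the Perron–Frobenius theorem, the normalization of $\mu T^{2Lk}$ converges as $k\to\infty$, uniformly in $\mu$, to a probability eigenvector $\mu_*$ with a simple eigenvalue. Taking $n=M+L+2Lk$ with $k$ large in (9) shows that
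$$\Phi(\mu_*)\ne0\quad\Longrightarrow\quad\liminf_tI_t>0.\tag{13}$$

Fix $(\theta,q)$ with $\kappa\ne0$. The function $\varepsilon\mapsto\Phi(\mu_*)$ is semialgebraic. It is real analytic on $(0,1)$ because the eigenvalue is simple. By (10) and (11), it equals $\kappa\varepsilon^d+O(\varepsilon^{d+1})$ near $0$. Its zero set is thus discrete and semialgebraic, and hence finite. With (13), this proves (b).

For (c), the measured law depends on $(q,\varepsilon)$ only through the channel
$$\hat q=(1-\varepsilon)\,\mathrm{Id}+\varepsilon q\in\mathcal Q.$$
The quantity $\Phi(\mu_*)$ is real analytic in $(\theta,\hat q)$ on the connected set of strictly positive tables. We have just seen that it is not identically zero there, so its zero set has measure zero. For fixed $\varepsilon>0$, the map $q\mapsto\hat q$ is affine and nonsingular. Now (13) gives (c). ∎

## Appendix B: Proof of Theorem 4

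On $\Omega$, write $y=\mathbf Ay+e$, and let $D$ be the diagonal covariance of $e$. The precision matrix of $y$ is
$$Q=(\mathrm{Id}-\mathbf A)^\top D^{-1}(\mathrm{Id}-\mathbf A).$$
By stability, its spectrum lies in a compact subset of $(0,\infty)$ that does not depend on $t$. Its off-diagonal entries vanish except on dynamic edges.

Let $\Pi$ be the coordinate projection onto the sites of $Z$. For small $\varepsilon$, the precision matrix of $w$ is
$$Q^\varepsilon=(Q^{-1}+\varepsilon\Pi)^{-1}=\sum_{n\ge0}(-\varepsilon)^nQ(\Pi Q)^n,$$
with convergence in operator norm, uniformly in $t$. Let $\beta$ be the vector of entries $Q^\varepsilon_{\sigma o}$, where $\sigma$ ranges over the sites of node $i$. Gaussian regression gives
$$I_t=\tfrac12\log\Big(1+\beta^\top\mathrm{Cov}(X\mid R)\,\beta\big/Q^\varepsilon_{oo}\Big).$$
The spectral bounds show that $I_t$ lies between two positive constant multiples of $\|\beta\|^2$.

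The $(\sigma,o)$ entry of $Q(\Pi Q)^n$ is a sum over sequences from $\sigma$ to $o$ with $n$ intermediate sites in $Z$, in which consecutive sites are equal or adjacent. Cut such a sequence at its first visit to $o$, start it at the last preceding site of node $i$, and erase loops. This gives a route of cost at most $n$, with equality only if the sequence was already a route.

The terms with $n<d$ therefore vanish, and $\|\beta\|=O(\varepsilon^d)$. The coefficient of $(-\varepsilon)^d$ in $\beta_\sigma$ is
$$\sum_{\gamma:\ v_0=\sigma,\ |\gamma|=d}\ \ \prod_{\{v,v'\}\text{ an edge of }\gamma}Q_{vv'}.$$
Choose $\sigma$ to be the initial site of a cheapest route, at a fixed lag from $o$. For $t\ge(d+1)L$, this sum is a polynomial in the autoregressive coefficients that does not depend on $t$. If every permitted coefficient is negative, then $Q_{vv'}>0$ on every dynamic edge, and the sum is positive. The polynomial is therefore nonzero almost everywhere, which gives the lower bound. ∎
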